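# Meta-Learning Online Control for Unknown and Unrelated Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sequence of $N$ control tasks of length $T$, each with its own unknown linear system, adversarial disturbances and adversarial convex costs. Muthirayan, Kalathil and Khargonekar showed that similarity of the optimal controllers lowers the average regret per task when the systems are known, and left unknown systems open. We determine the minimax rate. If the optimal feedback gains have diameter $D^*$ and the systems have diameter $\Delta$, it is

$$D^*\sqrt T+\min\{\Delta D^*T,\ (D^*T)^{2/3}\}+T^{2/3}N^{-1/3},$$

up to polylogarithmic factors and an additive polylogarithmic term. One algorithm attains this rate without knowing $D^*$ or $\Delta$. In particular, $N$ unrelated systems that share an optimal gain have the same minimax rate as $N$ copies of one system. When similarity is measured on disturbance-action parameters, we give a polynomial-time algorithm that is optimal up to an additive $\sqrt T$. When it is measured on feedback gains, a standard cryptographic assumption implies that no polynomial-time algorithm improves on the single-task exponent $2/3$ with polynomially many tasks.

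## I. Introduction

Meta-learning uses experience from earlier tasks to learn a new task faster. In control, the tasks may be different machines, payloads or operating conditions. Their dynamics are usually unknown, and much of the cost of a new task is the cost of identifying them.

Muthirayan, Kalathil and Khargonekar [1] introduced meta-learning to online control with adversarial costs and disturbances. They call tasks similar when the optimal *controllers* lie in a set of small diameter $D^*$, and they require no similarity of the systems. For known systems, they learn an initialization for the algorithm of [2] and obtain average regret $\widetilde O(D^*\sqrt T+1)$ for large $N$. Their paper closes with the problem of unknown systems.

At first sight, this kind of similarity is of no use there. Identifying a system to accuracy $\epsilon$ costs about $\epsilon^{-2}$, and controlling with the resulting model loses about $\epsilon T$. The balance is the familiar $T^{2/3}$, and a good initialization alone changes neither term. Moreover, the optimal controller of a finished task, which drives the outer loop of [1], can no longer be computed. We show that similarity of the controllers nevertheless suffices, and we determine how much it is worth.

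**Our contributions:**

1. For the disturbance-action similarity of [1], a polynomial-time algorithm has meta-regret $\widetilde O((D^*T)^{2/3}+T^{2/3}N^{-1/3}+\sqrt T)$, however different the systems are (Theorem 1).
2. For similarity of feedback gains, one algorithm attains the rate in the abstract for all $D^*$ and $\Delta$ simultaneously (Theorem 2).
3. Every term of that rate is necessary (Theorem 3).
4. If logarithmic-depth pseudorandom functions exist, that rate cannot be attained in time polynomial in the dimension (Theorem 4).

The upper bounds rest on two steps. First, the inner loop pays for model error only in proportion to the distance between its initialization and the comparator. Second, randomized experiments give the outer loop nearly unbiased feedback, so identification errors average out across different systems.

**Related Works:**

*Online Control:* Regret $\widetilde O(T^{2/3})$ for one unknown system is due to Hazan, Kakade and Singh [3] and to Simchowitz, Singh and Hazan [4], whose parameterization we use. Identification by large impulses appears in [5]. For arbitrarily time-varying systems, Minasyan et al. [6] obtain a nonparametric rate against feedback gains and prove that offline optimization over gains is NP-hard. Our hardness result also covers learners that never output a gain.

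*Multi-Task Adaptive Control:* Existing regret bounds concern quadratic costs and stochastic noise, and they transfer models. Lee et al. [7] assume a shared basis for the dynamics. Fallah et al. [8] assume clusters of nearby systems and incur a heterogeneity term linear in $T$. Our bounds need neither structure.

*Online Learning:* Meta-learning by minimizing a regret bound comes from [9]. Cancelling gradient errors with a regularizer is used in [10]. Randomized multilevel debiasing is developed in [11] and applied to optimization in [12]. Our lower bound uses the multiscale random walk of Dekel et al. [13], and our hardness proof follows the approach of Kearns and Valiant [14].

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Both $X\lesssim Y$ and $X=\widetilde O(Y)$ hide a fixed polynomial in $n,m,\kappa,1/\gamma$ and $\log T$. We take $T\ge4$.

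## II. Problem Setting

Task $i$ has dynamics

$$x_{i,t+1}=A_ix_{i,t}+B_iu_{i,t}+w_{i,t},\qquad x_{i,1}=0,\quad 1\le t\le T,$$

with states in $\mathbb R^n$ and unconstrained inputs in $\mathbb R^m$. After choosing $u_{i,t}$, the learner sees the next state and the function $c_{i,t}$. It is not told $A_i$, $B_i$ or $w_{i,t}$. All tasks are fixed in advance. The cost of a policy $\pi$ is $J_i(\pi)=\sum_t c_{i,t}(x^\pi_{i,t},u^\pi_{i,t})$.

Fix $\kappa\ge1$ and $\gamma\in(0,1)$. Let $\Pi_i$ be the set of gains $K$, used as $u=-Kx$, such that $\|K\|\le\kappa$ and $\|(A_i-B_iK)^k\|\le\kappa(1-\gamma)^k$ for all $k\ge0$. After squaring $\kappa$, this includes the strongly stable gains of [1].

**Assumption 1 (System Model).** $\|B_i\|,\|w_{i,t}\|\le\kappa$. Some $K_i^0\in\Pi_i$ is given at the start of task $i$.

**Assumption 2 (Cost Functions).** Each $c_{i,t}$ is convex. At $z=(x,u)$, its absolute value is at most $\kappa(1+\|z\|)^2$ and its subgradients have norm at most $\kappa(1+\|z\|)$.

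Only Theorem 1 needs the following condition, of the kind used in [3].

**Assumption 3 (Controllability).** The $n$-step controllability matrix of $(A_i-B_iK_i^0,B_i)$ has $n$-th singular value at least $1/\kappa$.

Set $h=n+1+\lceil(2/\gamma)\ln(6\kappa^2T^2/\gamma)\rceil$. The disturbance-action policies are

$$u_t=-K_i^0x_t+\sum_{k=1}^hM^{[k]}w_{t-k},\qquad M\in\mathcal M:=\{M:\|M^{[k]}\|\le2\kappa^4(1-\gamma)^{k-1}\}.$$

We compare with an arbitrary sequence $\pi_1,\dots,\pi_N$, consisting either of parameters $M_i\in\mathcal M$ or of gains $K_i\in\Pi_i$. The **meta-regret** and the spread of the comparators are

$$R_N^{\rm meta}=\frac1N\sum_i\big(\mathbb E J_i(\text{learner})-J_i(\pi_i)\big),\qquad \bar D^2=\frac1N\sum_i\Big\|\pi_i-\frac1N\sum_j\pi_j\Big\|_F^2 .$$

For optimal comparators, $\bar D$ is at most their diameter $D^*$. The diameter of the systems is

$$\Delta=\max_{i,j}\big\|[A_i-B_iK_i^0,\ B_i]-[A_j-B_jK_j^0,\ B_j]\big\|.$$

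For the upper bounds we may assume that $T$ exceeds any fixed polynomial in $n,m,\kappa,1/\gamma,\log T$. Otherwise, playing $K_i^0$ already has regret $\widetilde O(1)$.

## III. Review: Disturbance-Response Control

Fix a task and drop its index. In the algorithms and their analysis, $u_t$ denotes the input added to $-K^0x_t$, and $A$ denotes $A_i-B_iK_i^0$. The rewritten costs satisfy Assumption 2 with a constant $\widetilde O(1)$.

A *filter* $F=(F^{[0]},F^{[1]},\dots)$ acts on signals by causal convolution. The norm $|F|=\sum_k2^{k/h}\|F^{[k]}\|$ is submultiplicative and bounds the $\ell_1$ and $\ell_\infty$ gains. A Neumann series gives

$$|F^{-1}|\le p,\quad |F'-F|\le\tfrac1{2p}\quad\Longrightarrow\quad |F'^{-1}|\le2p,\quad |F'^{-1}-F^{-1}|\le2p^2|F'-F|.\tag{1}$$

Let $[F]$ retain the first $H=h\lceil\log_2T\rceil$ coefficients. The norms of the discarded coefficients sum to at most $|F|/T$.

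As in [4], write $x=y+Gu$, where $y$ is the trajectory under $u=0$, $G^{[0]}=0$ and $G^{[k]}=A^{k-1}B$. Since $2^{k/h}(1-\gamma)^k\le e^{-\gamma k/2}$,

$$\|y_t\|\le\kappa^2/\gamma,\qquad |G|\le6\kappa^2/\gamma,\qquad \sum_{k>h}2^{k/h}\|G^{[k]}\|\le T^{-2}.\tag{2}$$

Define

$$\sigma=\frac{13\kappa^3}{\gamma},\qquad\beta=8\kappa^2\sigma,\qquad\epsilon_*=\frac1{4\beta\sqrt{mH}},\qquad a=2h\sqrt m\Big(\frac{\kappa^2}\gamma+1\Big)+1 .$$

A *model* is a filter $G'$ with $G'^{[0]}=0$ and $|G'-G|\le\epsilon_*$. Let $\mathcal Q$ be the set of $m\times n$ filters of length $H$ with $\|Q\|_F\le2\beta\sqrt m$. It contains $[Q]$ whenever $|Q|\le2\beta$.

Both kinds of comparator have the form $u=Qy$ with $|Q|\le\beta$. We write $J(Q)$ for the cost of this policy.

*Gains.* With $\tilde K=K-K^0$, put

$$Q(K,G')=-(I+\tilde KG')^{-1}\tilde K .$$

The inverse always exists as a formal power series. The gain $K$ is the policy $u=Q(K,G)y$. For $K\in\Pi_i$, we have $(I+\tilde KG)^{-1}=I-\tilde KG_K$, where the impulse response $G_K$ under $K$ also satisfies (2). Hence $|(I+\tilde KG)^{-1}|\le\sigma$.

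*Disturbance-action policies.* With $S$ the unit delay, put

$$Q(M,G')=\sum_{k=1}^hM^{[k]}S^{k-1}\big(I-A(G')S\big),\qquad A(G')=\big(G'^{[2]}\cdots G'^{[n+1]}\big)\big(G'^{[1]}\cdots G'^{[n]}\big)^\dagger,$$

where the factors are block rows. Under Assumption 3, $A(G)=A$, so $M$ is the policy $u=Q(M,G)y$. On models, the last block row has $n$-th singular value at least $1/(2\kappa)$. Thus $A(\cdot)$ and its first two derivatives are $\widetilde O(1)$ there.

*Probes.* A probe of amplitude $U\in[1,T]$ and sign $\varsigma\in\{\pm1\}$ begins with $h$ zero inputs. Then, for $j=1,\dots,m$, it applies $\varsigma Ue_j$ once, followed by $h$ zeros. For $1\le k\le h$, column $j$ of the estimate $\hat G^{[k]}$ is $\varsigma/U$ times the state $k$ steps after the $j$-th impulse. All other coefficients are zero. The sign is $+1$ unless stated otherwise.

## IV. Meta-Learning Online Control Algorithms

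Each task consists of a fixed number of probe slots, a *control phase*, and a fixed number of further slots. Unused slots apply $u=0$. The slots occupy $\widetilde O(1)$ steps in total. In formulas about the control phase, $x$ and $u$ are the observed signals, set to zero before the phase, and $t$ ranges over the phase. The tuning constants $C_1,C_2,C_3=\widetilde O(1)$ depend only on known parameters and are fixed in the proofs.

Both algorithms use the following inner loop. Its penalty keeps the parameter near the initialization unless the evidence for moving exceeds the model error. Below, $(G';I)$ stacks two filters.

> **Algorithm 1 (Inner loop).** *Input:* a model $\hat G$ supported on lags $1,\dots,h$, an initial parameter $Q^0\in\mathcal Q$, a step size $\mu>0$ and a weight $\lambda\in[0,1]$.
>
> At each time $t$, with current parameter $Q_t$:
> 1. Compute $\hat y_t=x_t-(\hat Gu)_t$ and play $u_t=(Q_t\hat y)_t$.
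> 2. Take $g_t\in\partial c_t(x_t,u_t)$ and set $f_t(Q)=\langle g_t,((\hat G;I)Q\hat y)_t\rangle$.
> 3. Take a subgradient step of size $\mu$ on $f_t(Q)+C_1\lambda\|Q-Q^0\|_F$, and project onto $\mathcal Q$.

### A. Algorithm with the Knowledge of $D^*$

Given $D^*$, set

$$\rho=\min\{1,\ D^*+N^{-1/2}+T^{-1/4}\},\qquad b=(\rho T)^{2/3},\qquad U=\frac{a\sqrt b}{\epsilon_*},\qquad \eta=\frac{\rho^2}{8C_2b}.$$

After the control phase of task $i$, define the gradient $\Gamma_i(G')$ under a model $G'$ by

$$\langle\Gamma_i(G'),M\rangle=\sum_t\big\langle g_t,\big((G';I)\,Q(M,G')(x-G'u)\big)_t\big\rangle .$$

> **Algorithm 2.** Set $\bar M_1=0$. For each task $i$:
> 1. Probe with amplitude $U$ to obtain $\hat G$.
> 2. Run Algorithm 1 with $Q^0=\mathrm{Proj}_{\mathcal Q}[Q(\bar M_i,\hat G)]$, $\mu=\rho/\sqrt T$ and $\lambda=a/U$.
> 3. Probe with amplitude $U$ and a fresh uniform sign to obtain $\tilde G$.
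> 4. Set $\bar M_{i+1}=\mathrm{Proj}_{\mathcal M}(\bar M_i-\eta\Gamma_i(\tilde G))$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 2 runs in polynomial time. Against every sequence $M_i\in\mathcal M$ with $\bar D\le D^*$,*

$$R_N^{\rm meta}\lesssim(D^*T)^{2/3}+T^{2/3}N^{-1/3}+\sqrt T .$$

**Remark 1 (Comparison with independent learning).** If $D^*\le T^{-1/4}$ and $N\ge\sqrt T$, the bound is $\widetilde O(\sqrt T)$, the rate for a single *known* system. Treating tasks independently gives order $T^{2/3}$ even when they are identical, as one sees by repeating the task from Theorem 3 with $N=1$.

### B. Algorithm without the Knowledge of $D^*$

The second algorithm transfers a gain. It also learns how much to probe and whether to reuse an old model. Set

$$U_0=(3a/\epsilon_*)\max\{1,(T^2/N)^{1/6}\},\qquad\epsilon_0=a/U_0 .$$

Let $\bar L\ge0$ be the least integer with $2^{\bar L}U_0^3\ge T$, and let $\bar U=2^{\bar L}U_0$. Then

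$$T/\bar U\le U_0^2,\qquad\bar U^2\le4NU_0^2,\qquad T/(U_0\sqrt N)\le U_0^2,\qquad U_0\lesssim T^{1/3}.\tag{3}$$

A *configuration* is a tuple $\alpha=(\bar K,U,\lambda,\mu)$. The gain $\bar K$ ranges over a minimal Frobenius $1/T$-net of $\{\|K\|\le\kappa\}$, and

$$U\in\{0\}\cup[U_0,U_0+T^{1/3}],\qquad\lambda\in[0,3\epsilon_0],\qquad\mu\in[U_0/T,\ U_0/T+T^{-1/2}].$$

Each interval is divided into the fewest equal parts of length at most $1/T$, and only the endpoints of the parts are used. The set $\mathcal A$ of configurations satisfies $\ln|\mathcal A|\lesssim1$.

The first probe of task $i$ yields a model $\hat G_0$, and the algorithm forms a reused model $\bar G_i$. For any model $G'$, define

$$\begin{aligned}
\mathcal K_i&=\{K:\|K\|\le\kappa,\ |(I+\tilde K\hat G_0)^{-1}|\le2\sigma\},\\
V(Q,G')&=\sum_tc_t\big((y'+G'Qy')_t,\ (Qy')_t\big),\qquad y'=x-G'u,\\
\psi_i(\alpha,K,G')&=U^2+\mu T+\frac{\|K-\bar K\|_F^2}{\mu}+\lambda T\|K-\bar K\|_F+T\big(\epsilon_i(\alpha,G')-\lambda\big)_+ .
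\end{aligned}$$

Here $\epsilon_i(\alpha,G')$ equals $a/U$ if $U>0$ and $|\bar G_i-G'|$ if $U=0$. The meta-loss is

$$\mathcal L_i(\alpha,G')=\inf_{K\in\mathcal K_i}\big\{V(Q(K,G'),G')+C_3\psi_i(\alpha,K,G')\big\}.$$

> **Algorithm 3.** Set $\eta=U_0/(T\sqrt N)$. For each task $i$:
> 1. Probe with amplitude $U_0$ to obtain $\hat G_0$. In task 1, use amplitude $\bar U$ instead and store the result as $\bar G$.
> 2. Set $\bar G_i=\bar G$ if $|\bar G-\hat G_0|\le2\epsilon_0$, and $\bar G_i=\hat G_0$ otherwise.
> 3. Draw $\alpha_i=(\bar K,U,\lambda,\mu)$ from $p_i(\alpha)\propto\exp(-\eta\sum_{j<i}\tilde{\mathcal L}_j(\alpha))$.
> 4. If $U>0$, probe with amplitude $U$ to obtain $\hat G$. Otherwise take $\hat G=\bar G_i$.
> 5. Run Algorithm 1 with $\hat G,\mu,\lambda$ and $Q^0=\mathrm{Proj}_{\mathcal Q}[Q(\bar K,\hat G)]$.
> 6. Independently draw $L\in\{0,\dots,\bar L\}$ with $\Pr(L\ge j)=4^{-j}$. For $j=1,\dots,L$, use the $j$-th of $\bar L$ final slots to probe with amplitude $2^jU_0$, obtaining $\hat G_j$.
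> 7. For every $\alpha$, set
> $$\tilde{\mathcal L}_i(\alpha)=\mathcal L_i(\alpha,\hat G_0)+\sum_{j=1}^L4^j\big(\mathcal L_i(\alpha,\hat G_j)-\mathcal L_i(\alpha,\hat G_{j-1})\big).$$

Write

$$\mathcal R(D,\Delta)=D\sqrt T+\min\{\Delta DT,(DT)^{2/3}\}+T^{2/3}N^{-1/3}.$$

**Theorem 2.** *Under Assumptions 1–2, against every sequence $K_i\in\Pi_i$, Algorithm 3 satisfies*

$$R_N^{\rm meta}\lesssim\mathcal R(\bar D,\Delta)+1 .$$

**Remark 2 (Similar controllers vs. similar systems).** At $\bar D=0$ the bound does not depend on $\Delta$. For $N\le T^2$ the total regret is then $\widetilde O((NT)^{2/3})$, as for one system run for $NT$ steps. For $N\ge T^2$ the regret per task is polylogarithmic. When $\bar D>0$, similarity of the systems improves the rate only if $\Delta<(\bar DT)^{-1/3}$.

### C. Limits of Meta-Learning

Below, $c>0$ denotes an absolute constant.

**Theorem 3.** *Let $\kappa\ge10$, $\gamma\le1/2$ and $D^*,\Delta\in[0,1]$. Fix any learner, which may know $D^*$ and $\Delta$.*

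*(i) There are tasks with $n=3$, $m=1$, satisfying Assumptions 1–2, with system diameter at most $\Delta$ and optimal gains of diameter at most $D^*$, such that against those gains*

$$R_N^{\rm meta}\ge c\,\mathcal R(D^*,\Delta)/\log(NT)-1 .$$

*(ii) There are tasks with $n=3$, $m=4$, satisfying Assumptions 1–3, with optimal parameters $M_i$ of diameter at most $D^*$, such that against those parameters*

$$R_N^{\rm meta}\ge c\big((D^*T)^{2/3}+T^{2/3}N^{-1/3}\big)/\log(NT)-1 .$$

Algorithm 3 enumerates a net of size exponential in $mn$. We next show that no efficient algorithm can replace it.

A *weak pseudorandom function in $\mathrm{NC}^1$* is a random function $F:\{0,1\}^\nu\to\{\pm1\}$ with two properties. Every realization has a fan-in-two circuit of depth $O(\log\nu)$. No randomized polynomial-time test distinguishes uniform inputs labelled by $F$ from uniform inputs with independent uniform labels, except with negligible advantage. Such functions exist under the decisional Diffie–Hellman assumption [15].

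**Theorem 4.** *Suppose such a function exists. Then there is a polynomial $\ell=\ell(\nu)$ with the following property. Fix a randomized polynomial-time learner that reads states to polynomially many bits, and polynomials $N(\nu)\ge1$ and $T(\nu)\ge2\ell+4$. For all large $\nu$, there are $N$ tasks satisfying Assumptions 1–2, with $n,m,1/\gamma=O(\ell)$ and $\kappa=10$, that share an optimal gain against which*

$$R_N^{\rm meta}\ge c\,T^{2/3}/\log T .$$

**Remark 3 (Computational gap).** With $N=T^2$, Algorithm 3 has meta-regret $\mathrm{poly}(\ell,\log T)$ on these same tasks.

## V. Regret Analysis

We begin with three lemmas about a single task, proved in Appendix A.

**Lemma 1.** *If all earlier inputs of the task have norm at most $T$, a probe of amplitude $U$ returns $\hat G$ with $|\hat G-G|\le a/U$. With a fresh uniform sign, $|\mathbb E_\varsigma\hat G-G|\le a/T$. If the preceding $h$ inputs are $\widetilde O(1)$, the probe costs $\widetilde O(U^2)$.*

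Define the linearized regret

$$\Phi(Q,G')=\sum_t\big\langle g_t,\big((G';I)(u-Q(x-G'u))\big)_t\big\rangle .$$

**Lemma 2.** *Under Algorithm 1, $x_t,u_t,\hat y_t,g_t$ are $\widetilde O(1)$, uniformly in $C_1,\mu,\lambda$. For every $|Q|\le\beta$, we have $|V(Q,G)-J(Q)|\lesssim1$, and the control phase costs at most $J(Q)+\Phi(Q,G)+\widetilde O(1)$.*

In particular, Lemma 1 applies to every probe in both algorithms. The next lemma is the main single-task estimate.

**Lemma 3.** *For $|Q|\le\beta$, let $\hat Q=(I+Q(G-\hat G))^{-1}Q$ and $d=\|[\hat Q]-Q^0\|_F$. Then $[\hat Q]\in\mathcal Q$. On every run of Algorithm 1, simultaneously for all such $Q$,*

$$\Phi(Q,G)\lesssim1+\mu T+d^2/\mu+\lambda Td+T\big(|\hat G-G|-\lambda\big)_+ .$$

### A. Proof of Theorem 1

Let $\epsilon=a/U$. Since $\rho\ge T^{-1/4}$, we have $\epsilon\le\min\{\epsilon_*,\rho\}$ and $\epsilon T\le b/\rho$. Also $\rho\sqrt T\le b$.

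Put $\phi_i(M)=\Phi(Q(M,G),G)$. This function is affine, with gradient $-\Gamma_i(G)$. By Lemmas 1 and 2, the regret in task $i$ is at most $\phi_i(M_i)+\widetilde O(b)$.

Apply Lemma 3 to $Q=Q(M,G)$. By (1), $|\hat Q-Q|\lesssim\epsilon$. Projection is nonexpansive and $Q(\cdot,\cdot)$ is Lipschitz, so $d\lesssim\epsilon+\|M-\bar M_i\|_F$. Hence there is $C_2=\widetilde O(1)$, $C_2\ge1$, with

$$\phi_i(M)\le C_2b\Big(1+\frac{\|M-\bar M_i\|_F^2}{\rho^2}\Big)=C_2b+\frac{\|M-\bar M_i\|_F^2}{8\eta}\qquad(M\in\mathcal M).\tag{4}$$

We use (4) at the *next* initialization. Let $\delta=\bar M_{i+1}-\bar M_i$ and $\zeta=\Gamma_i(G)-\Gamma_i(\tilde G)$. The optimality condition for the projection gives

$$\eta\langle\Gamma_i(\tilde G),\bar M_{i+1}-M_i\rangle\le\langle\delta,M_i-\bar M_{i+1}\rangle .$$

Since $\phi_i(M_i)=\phi_i(\bar M_{i+1})+\langle\Gamma_i(G),\bar M_{i+1}-M_i\rangle$,

$$\phi_i(M_i)\le C_2b+\frac{\|\delta\|_F^2}{8\eta}+\frac{\langle\delta,M_i-\bar M_{i+1}\rangle}\eta+\langle\zeta,\delta\rangle+\langle\zeta,\bar M_i-M_i\rangle .$$

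Let $M^c$ be the mean of the $M_i$, and let $P_i=\|\bar M_i-M^c\|_F^2$. Then

$$\begin{aligned}
\langle\delta,M^c-\bar M_{i+1}\rangle&=\tfrac12\big(P_i-P_{i+1}-\|\delta\|_F^2\big),\\
\langle\delta,M_i-M^c\rangle&\le\tfrac18\|\delta\|_F^2+2\|M_i-M^c\|_F^2,\\
\langle\zeta,\delta\rangle&\le\|\delta\|_F^2/(8\eta)+2\eta\|\zeta\|_F^2 .
\end{aligned}$$

The total coefficient of $\|\delta\|_F^2$ is negative, so

$$\phi_i(M_i)\le C_2b+\frac{P_i-P_{i+1}}{2\eta}+\frac{2\|M_i-M^c\|_F^2}\eta+2\eta\|\zeta\|_F^2+\langle\zeta,\bar M_i-M_i\rangle .\tag{5}$$

On the convex set of models, the first two derivatives of $\Gamma_i$ are $\widetilde O(T)$. Thus $\|\zeta\|_F\lesssim\epsilon T$ and $\eta\|\zeta\|_F^2\lesssim b$. Both $\Gamma_i$ and $\bar M_i$ are determined before the final sign is drawn. Taylor's theorem and Lemma 1 give

$$\|\mathbb E_\varsigma\zeta\|_F\lesssim1+\epsilon^2T\le2b .$$

Taking expectations in (5) and averaging over $i$ yields

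$$R_N^{\rm meta}\lesssim b+\frac b{\rho^2}\Big(\frac1N+\bar D^2\Big)\lesssim b .$$

The last step uses $\rho\ge N^{-1/2}$ and $\bar D\lesssim\min\{1,D^*\}\le\rho$. Subadditivity of the power $2/3$ gives the stated bound. The algorithm needs only subgradients, finite convolutions and singular value decompositions. ∎

### B. Proof of Theorem 2

*Step 1: Models and gains.* The first probe of each task is deterministic, so $\mathcal K_i$ and $\bar G_i$ are deterministic. If the test in line 2 rejects $\bar G$, then $|\bar G-G_i|>\epsilon_0\ge|\hat G_0-G_i|$. In either case,

$$|\bar G_i-G_i|\le\min\{3\epsilon_0,|\bar G-G_i|\},\qquad|\bar G-G_i|\le a/\bar U+|G_1-G_i|\lesssim U_0^2/T+\Delta .\tag{6}$$

Here $|G_1-G_i|\lesssim\Delta$ follows by telescoping the matrix powers and using their geometric decay. Since $3\epsilon_0\le\epsilon_*$, every estimate used by the algorithm is a model.

By (1), $\Pi_i\subseteq\mathcal K_i$. Also by (1), every $K\in\mathcal K_i$ and every model $G'$ satisfy $|(I+\tilde KG')^{-1}|\le4\sigma$. Thus $|Q(K,G')|\le\beta$, and $Q(K,\cdot)$ is $\widetilde O(1)$-Lipschitz on models. Together with Lemma 2, this gives

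$$|\mathcal L_i(\alpha,G')-\mathcal L_i(\alpha,G'')|\lesssim T|G'-G''| .\tag{7}$$

*Step 2: The meta-loss bounds the cost.* For $K\in\mathcal K_i$ and $Q=Q(K,G)$,

$$I+Q(G-\hat G)=(I+\tilde KG)^{-1}(I+\tilde K\hat G),\qquad\text{so}\qquad\hat Q=Q(K,\hat G).$$

The comparator and the initialization are therefore expressed in the same model, and the model error does not enter $d$. If $\|K-\bar K\|\,|\hat G|\le1/(8\sigma)$, then (1) gives $d\lesssim\|K-\bar K\|_F$. Otherwise the same bound follows from $d\le\operatorname{diam}\mathcal Q\lesssim1$.

Lemma 3 now gives $\Phi(Q,G)\le C_3\psi_i(\alpha_i,K,G)$ for some $C_3=\widetilde O(1)$, since $\mu T\ge1$. Define the deterministic function

$$\mathcal L_i^\circ(\alpha)=\inf_{K\in\mathcal K_i}\{J_i(K)+C_3\psi_i(\alpha,K,G_i)\}.$$

Enlarge $C_3$ so that $C_3\psi_i$ also pays for the probe in line 4. We have $\mathbb E4^L\le\bar L+1\lesssim1$. By (3) and Lemma 1, the other slots have total expected cost $\widetilde O(NU_0^2)$. Lemma 2 then gives

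$$\sum_i\mathbb EJ_i(\text{learner})\le\sum_i\mathbb E\langle p_i,\mathcal L_i^\circ\rangle+\widetilde O(NU_0^2).\tag{8}$$

*Step 3: The outer loop.* Condition on everything before line 6. The result $\hat G_j$ of the $j$-th final probe is the same for every $L\ge j$. The expectation in line 7 therefore telescopes to $\mathcal L_i(\alpha,\hat G_{\bar L})$, where $\hat G_{\bar L}$ is the estimate obtained if all the probes are run. By (7), Lemma 2 and (3),

$$|\mathbb E_L\tilde{\mathcal L}_i(\alpha)-\mathcal L_i^\circ(\alpha)|\lesssim T/\bar U+1\lesssim U_0^2\qquad(\alpha\in\mathcal A).\tag{9}$$

Let $\operatorname{osc}$ denote maximum minus minimum over $\mathcal A$. The parameter ranges and $U_0\lesssim T^{1/3}$ give $0\le\psi_i(\alpha,K,\hat G_0)\lesssim T/U_0$. Only $\psi_i$ depends on the argument $\alpha$, so $\operatorname{osc}\mathcal L_i(\cdot,\hat G_0)\lesssim T/U_0$. By (7) and Lemma 1, the $j$-th summand in line 7 has absolute value $\widetilde O(2^jT/U_0)$. Hence

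$$\mathbb E(\operatorname{osc}\tilde{\mathcal L}_i)^2\lesssim(T/U_0)^2\,\mathbb E4^L\lesssim(T/U_0)^2 .$$

For arbitrary real losses, Hoeffding's lemma gives the exponential-weights inequality [16]

$$\sum_i\langle p_i,\tilde{\mathcal L}_i\rangle\le\sum_i\tilde{\mathcal L}_i(\alpha)+\frac{\ln|\mathcal A|}\eta+\frac\eta8\sum_i(\operatorname{osc}\tilde{\mathcal L}_i)^2 .$$

By (3), the last two terms have expectation $\widetilde O(T\sqrt N/U_0)=\widetilde O(NU_0^2)$. Combine this with (8) and (9), and use $K_i\in\mathcal K_i$. For every $\alpha\in\mathcal A$,

$$R_N^{\rm meta}\lesssim U_0^2+\frac1N\sum_i\psi_i(\alpha,K_i,G_i).\tag{10}$$

*Step 4: Choice of configuration.* Take $\bar K$ within $1/T$ of the mean of the $K_i$. The mean and the root mean square of $\|K_i-\bar K\|_F$ are at most $\bar D+1/T$. Let $D_1=\min\{1,\bar D\}$, so that $\bar D\lesssim D_1$. All choices below are rounded up to the grid.

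With $\mu=U_0/T+D_1/\sqrt T$, the two terms of $\psi_i$ containing $\mu$ average to $\widetilde O(U_0+\bar D\sqrt T)$. For the other terms we have two choices, each of which makes the positive part vanish.

- Take $U=U_0+(D_1T)^{1/3}$ and $\lambda=a/U$. The remaining terms average to $\widetilde O(U_0^2+(\bar DT)^{2/3})$.
- Take $U=0$ and $\lambda=\max_i|\bar G_i-G_i|$. By (6), they average to $\widetilde O(U_0^2+\Delta\bar DT)$.

Use the better choice in (10). Since $U_0^2\lesssim1+T^{2/3}N^{-1/3}$, the theorem follows. ∎

### C. Proof of Theorem 3

Fix $r,\epsilon\in(0,1]$, and let $q=\lfloor T/2\rfloor$ and $\varphi(u)=(|u|-r)_+$. A *hard task* with sign $s$ and noise $\xi_t\in[-1,1]$ has

$$A=0,\qquad B=(0,1,s\epsilon)^\top,\qquad w_t=(1,0,\xi_t)^\top,\qquad K^0=0,$$

$$c_t(x,u)=\mathbf 1\{t>T-q\}\,x[3]+|u-x[2]|+\varphi(u)+\varphi(u)^2 .$$

It satisfies Assumptions 1–2. The coordinate $x[2]$ stores the previous input, so changing the input has a cost. The next lemma is proved in Appendix B.

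**Lemma 4.** *Consider $N'$ hard tasks with one common uniform sign $s$. Let $\omega=\lfloor\log_2(N'T)\rfloor+1$, and suppose*

$$2/q\le\epsilon\le(rN'T)^{-1/3}/(16\omega).$$

*(i) In each task, an input that jumps from $0$ to $-sr$ by time $T-q$ and stays there is optimal among all input sequences.*

*(ii) There is a noise distribution, independent of $s$, under which every learner's total cost exceeds the optimum by at least $\epsilon rN'q/2$ with probability at least $1/3$.*

The gain $K=(sr,0,0)$ produces such an input. It belongs to $\Pi_i$, since $\|BK\|\le\sqrt2$ and $(BK)^2=0$. Lemma 4 thus gives expected regret at least $\epsilon rq/6$ per task. If $\epsilon q<2$, the bound $\epsilon rq/6-1/3$ holds trivially on tasks with zero cost.

It suffices to obtain each nonzero term of $\mathcal R$ separately on random tasks.

*The term $T^{2/3}N^{-1/3}$.* Take $N'=N$, $r=1$ and $\epsilon=(NT)^{-1/3}/(16\omega)$. All tasks have the same system and the same optimal gain.

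*The minimum.* Use independent tasks, each drawn from Lemma 4 with $N'=1$, $r=D^*/2$ and $\epsilon=\min\{\Delta/2,(rT)^{-1/3}/(16\omega)\}$. Earlier tasks supply only independent randomness, so the lemma applies to each task. The two diameters are at most $2r=D^*$ and $2\epsilon\le\Delta$.

*The term $D^*\sqrt T$.* Take $A=0$, $B=0$, $w_t=(1,0,0)^\top$ and $r=D^*/2$. Let $c_t=\mathbf 1\{t>T-q\}(\varsigma_tu+\varphi(u))$, with independent uniform signs $\varsigma_t$. Every learner has nonnegative expected cost. Every gain produces a constant input from time 2, and one of $(\pm r,0,0)$ is optimal, with cost $-r|\sum_{t>T-q}\varsigma_t|$. By Khintchine's inequality, the expected regret is at least $r\sqrt{q/2}$. This proves (i).

For (ii), give the hard tasks three further inputs $u'$, append $I_3$ to $B$, and add $\|u'\|_1$ to the cost. Assumption 3 now holds. The input $u'_t$ shifts only $x_{t+1}$, by a known amount, and saves at most $\|u'_t\|_1$. We may therefore assume $u'=0$. The optimal input is produced by $u_t=-sr\,w_{t-1}[1]$, a policy in $\mathcal M$. The first two constructions, with $\Delta=1$, give the claim. ∎

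### D. Proof of Theorem 4

Barrington's theorem [17] converts a fan-in-two circuit of depth $k$ into a width-five permutation branching program of length at most $4^k$. Pad the program with identities so that layer $j$ reads bit $j\bmod\nu$ of $X$, denoted $X(j)$. For a fixed polynomial $\ell\ge\nu$, every realization of $F$ then has the form

$$F(X)=\chi^\top P_\ell^{X(\ell)}\cdots P_1^{X(1)}e_1,$$

where $P_j^0,P_j^1$ are $5\times5$ permutation matrices and $\chi\in\{\pm1\}^5$.

*The system encodes $X$.* Given a labelled example $(X,s)$, take the hard task with sign $s$ and $r=1$. Let $\epsilon$ be the largest power of two not exceeding $T^{-1/3}/(16\omega)$, and draw fresh noise from Lemma 4 with $N'=1$. For large $\nu$, $\epsilon q\ge2$. For $j=1,\dots,\ell$, add cost-free inputs $u^{(j)}\in\mathbb R^5$ and states $x^{(j)}\in\mathbb R^{10}$ with

$$x^{(j)}_{t+1}=E_ju_t^{(j)}.$$

Here $E_j$ embeds $\mathbb R^5$ as the first half of $\mathbb R^{10}$ if $X(j)=0$, and as the second half otherwise.

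*The gain encodes $F$.* Let $P_j=(P_j^0\ \ P_j^1)$, so that $P_jE_j=P_j^{X(j)}$. Define $K_F$ by

$$u^{(1)}=x[1]e_1,\qquad u^{(j+1)}=P_jx^{(j)}\ \ (j<\ell),\qquad u=-\chi^\top P_\ell x^{(\ell)} .$$

This gain does not depend on $X$, and $\|K_F\|\le\sqrt{10}$. The closed loop shifts the blocks along the chain

$$x[1]\to x^{(1)}\to\cdots\to x^{(\ell)}\to(x[2],x[3])\to0 .$$

The interior factors $P_jE_j$ are permutations. Every power of the closed-loop matrix thus has norm at most $\sqrt2\cdot\sqrt5\cdot\sqrt2<5$, and the power $\ell+2$ vanishes. Hence $K_F\in\Pi_i$ with $\kappa=10$ and $\gamma=1/(2\ell+2)$.

Under $K_F$, the input $u$ jumps from $0$ to $-F(X)$ at time $\ell+2\le T-q$. By Lemma 4(i), $K_F$ is optimal whenever $s=F(X)$.

*The test.* Given $N$ labelled examples, simulate the learner on the corresponding tasks. Finite-precision sampling of the noise changes its view with negligible probability. Choose a task uniformly, and accept if its cost exceeds the optimum by at least $\epsilon q/2$. This excess is computable from the label and the inputs, because the noise cancels.

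With independent labels, the added coordinates carry no information about $s$. By Lemma 4, the test accepts with probability at least $1/3-o(1)$. With labels given by $F$, pseudorandomness therefore forces an excess of at least $\epsilon q/2$ with probability at least $1/4$ for large $\nu$. In that case $K_F$ is optimal for every task and the excess is never negative. The expected meta-regret is thus at least $\epsilon q/8$, and some fixed task sequence attains this bound. ∎

## VI. Conclusion

We determined the minimax meta-regret for unknown linear systems in terms of the horizon, the number of tasks, the similarity of the optimal gains and the similarity of the systems. Transfer does not require similar systems, but transferring a feedback gain can be computationally intractable.

The upper bounds hold in expectation. They use a given stabilizing gain and large probes, whose cost is included in the regret. The lower bounds use nonsmooth costs. Input constraints, the sharp dependence on dimension, and the necessity of the $\sqrt T$ term in Theorem 1 remain open.

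## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** By (2), inputs more than $h$ steps old contribute at most $1/T$ to the state. For an impulse at time $t$ and $1\le k\le h$, column $j$ of $\hat G^{[k]}-G^{[k]}$ therefore equals $\varsigma y_{t+k}/U$, up to an error of norm $1/(UT)$. Summing with weights $2^{k/h}\le2$ and adding the tail in (2) gives $|\hat G-G|\le a/U$. The signal $y$ does not depend on $\varsigma$, so the main term has mean zero under a uniform sign. This gives the second bound. During the probe all states and inputs are $\widetilde O(U)$, which gives the cost bound. ∎

**Proof of Lemma 2.** Let $E=G-\hat G$ and $y'=x-Gu$. The $h$ inputs before the control phase are zero, so $\|y'_t-y_t\|\le1/T$ during the phase. Before the phase, $y'=0$. Thus $\|y'_t\|\le Y:=\kappa^2/\gamma+1$, and $y'-y$ has $\ell_1$ norm $\widetilde O(1)$ up to the end of the phase.

Every $Q\in\mathcal Q$ satisfies $\sum_k\|Q^{[k]}\|\le2\beta\sqrt{mH}=1/(2\epsilon_*)$. Since $\hat y=y'+Eu$ and $E^{[0]}=0$,

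$$\|\hat y_t\|\le Y+\tfrac12\max_{t'<t}\|\hat y_{t'}\| .$$

Hence $\|\hat y_t\|\le2Y$, and the bounds on $u_t,x_t,g_t$ follow.

The trajectories defining $V(Q,G)$ and $J(Q)$ are the images of $y'$ and $y$ under the same filter, whose norm is $\widetilde O(1)$. They are bounded and differ by $\widetilde O(1)$ in $\ell_1$. Only $\widetilde O(1)$ steps lie outside the phase, so $|V(Q,G)-J(Q)|\lesssim1$.

Finally, $(x,u)-(y'+GQy',Qy')=(G;I)(u-Qy')$. Convexity gives $\sum_tc_t(x_t,u_t)-V(Q,G)\le\Phi(Q,G)$. ∎

**Proof of Lemma 3.** Let $\epsilon=|E|$. Since $\beta\epsilon\le1/2$, (1) gives $|\hat Q|\le2\beta$, so $[\hat Q]\in\mathcal Q$. Put $v=u-\hat Q\hat y$. From $y'=\hat y-Eu$ we obtain the exact identity

$$u-Qy'=(I+QE)v .$$

Consequently,

$$\Phi(Q,G)-\Phi(\hat Q,\hat G)=\sum_t\Big\langle g_t,\Big(\big((G;I)(I+QE)-(\hat G;I)\big)v\Big)_t\Big\rangle .$$

The filter applied to $v$ has norm $\widetilde O(\epsilon)$, and $\|v_t\|\lesssim\|Q_t-[\hat Q]\|_F+1/T$. The constants come from Lemma 2 and do not depend on the penalty. We may therefore fix $C_1=\widetilde O(1)$ so that

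$$\begin{aligned}
\Phi(Q,G)-\Phi(\hat Q,\hat G)&\le C_1\epsilon\Big(1+\sum_t\|Q_t-[\hat Q]\|_F\Big)\\
&\le C_1\lambda\sum_t\|Q_t-Q^0\|_F+\widetilde O\big(1+\lambda Td+T(\epsilon-\lambda)_+\big).
\end{aligned}\tag{11}$$

The subgradients used by Algorithm 1 are $\widetilde O(1)$, so $\|Q_t-Q_{t-k}\|_F\lesssim\mu$ for $k\le h$. Since $\hat G$ has no lags beyond $h$, the quantity $\langle g_t,((\hat G;I)u)_t\rangle$ is within $\widetilde O(\mu)$ of $f_t(Q_t)$. Truncating $\hat Q$ changes $f_t$ by $\widetilde O(1/T)$. Hence

$$\Phi(\hat Q,\hat G)\le\sum_t\big(f_t(Q_t)-f_t([\hat Q])\big)+\widetilde O(1+\mu T).\tag{12}$$

Projected subgradient descent on any sequence of convex $\Lambda$-Lipschitz losses has regret at most $d^2/(2\mu)+\mu\Lambda^2T/2$ against every feasible point at distance $d$ from its start [18]. For the penalized losses, this reads

$$\sum_t\big(f_t(Q_t)-f_t([\hat Q])\big)+C_1\lambda\sum_t\|Q_t-Q^0\|_F\le C_1\lambda Td+\frac{d^2}{2\mu}+\widetilde O(\mu T).\tag{13}$$

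Adding (11)–(13) cancels both sums and proves the lemma. ∎

## Appendix B: Proof of Lemma 4

Let $v_t$ be $u_t$ clipped to $[-r,r]$, with $v_0=0$, and let $I=\{T-q,\dots,T-1\}$. For task $i$, put

$$W_i=\sum_{t=1}^T\big(|v_t-v_{t-1}|+\varphi(u_t)^2\big).$$

The input in (i) costs $r-\epsilon rq+\sum_{t\in I}\xi_t$. Since $s\epsilon u_t+\varphi(u_t)\ge s\epsilon v_t$, any input sequence exceeds this cost by at least

$$\epsilon\sum_{t\in I}(r+sv_t)+W_i-r .\tag{14}$$

If $r'=\max_t|v_t|$, then $W_i\ge r'$, so (14) is at least $(\epsilon q-1)(r-r')\ge0$. This proves (i).

For (ii), number the steps of all tasks consecutively as $1,\dots,N'T$. Following [13], let $t^-$ be $t$ with its lowest nonzero binary digit removed. Define

$$\xi_0=0,\qquad\xi_t=\xi_{t^-}+Z_t,$$

with independent $Z_t\sim\mathcal N(0,1/(16\omega^2))$. Each $\xi_t$ is a sum of at most $\omega$ increments, so

$$\Pr\big(\max_t|\xi_t|>1\big)\le2^{\omega+1}e^{-8\omega}<0.002 .$$

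The actual noise is $\xi_t$ clipped to $[-1,1]$. We first analyze the unclipped process.

Each time lies in at most $\omega$ of the dyadic intervals $(t^-,t]$, and it equals $t^-$ for at most $\omega$ values of $t$. Concatenating the tasks at most doubles the total variation of $v$. With $u_0=0$,

$$(u_t-u_{t^-})^2\le3\big(2|v_t-v_{t^-}|+\varphi(u_t)^2+\varphi(u_{t^-})^2\big).$$

Writing $W=\sum_iW_i$, we obtain

$$\sum_t(u_t-u_{t^-})^2\le12\omega W .\tag{15}$$

The same bound holds on every initial segment.

Let $W_0=\epsilon rN'q$, and stop the learner just before an input would make $W$ exceed $W_0$. The only observations that carry information about $s$ are $o_t=s\epsilon u_t+\xi_t$. With $o_0=0$,

$$o_t-o_{t^-}=s\epsilon(u_t-u_{t^-})+Z_t .$$

By the chain rule and (15), the relative entropy between the stopped histories under the two signs is at most

$$32\epsilon^2\omega^2\cdot12\omega W_0\le192\,\epsilon^3\omega^3rN'T<\tfrac18 .$$

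By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $\mathcal G_s$ be the event that the learner is never stopped and $s\sum_i\sum_{t\in I}v_{i,t}<0$. The events $\mathcal G_+$ and $\mathcal G_-$ are disjoint. After restoring the clipping,

$$\Pr\nolimits_+(\mathcal G_+)+\Pr\nolimits_-(\mathcal G_-)\le1+\tfrac14+0.004 .$$

For uniform $s$, the event $\mathcal G_s$ therefore fails with probability at least $1/3$. When it fails, the original learner has either $W>W_0$ or $s\sum_i\sum_{t\in I}v_{i,t}\ge0$. In both cases, the sum of (14) over the tasks is at least $W_0-N'r\ge W_0/2$. ∎
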